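# Thompson Sampling with Exact Marginals for Monotone Combinatorial Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the repeated selection of at most $K$ out of $N$ items, under arbitrary constraints and semi-bandit feedback, when the reward is a monotone Lipschitz function of the unknown item means. On such problems the regret of Thompson Sampling can be exponential in $K$, and the known remedies widen the posterior. We show that it suffices to change the dependence between the samples. Our algorithm draws every item from its exact Beta or Gaussian posterior, uses one uniform random number per round, and has no tuning parameters. Its regret over $T$ rounds is $O(\sqrt{KNT}\log^2(2K))$, against a lower bound of $\Omega(\sqrt{KNT})$ for all policies. The dependence adapts to the observation counts, and we prove that adaptation is necessary. If the dependence is fixed in advance and each item receives the best of $M\le K$ posterior draws, the optimal worst-case regret is $K\sqrt{NT/M}$ up to logarithmic factors.

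## 1. Introduction.

Thompson Sampling (TS) is easy to apply to subset selection. One keeps a posterior for each item, draws a value from each, and passes the values to a static optimization routine. The difficulty is that the best subset may look attractive only when all $K$ of its items draw well together. With independent draws, this can take exponentially long.

Agrawal, Avadhanula, Goyal and Zeevi [1] met this obstacle in the MNL-Bandit and made three changes to TS. They replaced each posterior by a wider Gaussian. They drove all items by a common random number, which they called *correlated sampling*. They also kept the best of $K$ draws, which they called *boosting*. Their analysis rests on two properties of the revenue, a Lipschitz bound and a restricted form of monotonicity, and they proposed the approach as a blueprint for other combinatorial problems.

We ask which of these changes is needed for general semi-bandit problems with the two properties. The answer depends on how the samples are correlated. Among all correlation schemes fixed in advance, the common random number is essentially the best. If the posteriors are not widened, it needs about $K$ boosting draws to reach the optimal regret.

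A correlation that depends on the observation counts removes the need for both boosting and widening. Draw one uniform number $U$, and let an item with about $4^j$ observations use the fractional part of $2^jU$. Each item then receives a true posterior sample, and the regret is nearly minimax optimal over the whole class.

## 2. Problem Formulation.

There are $N$ items and a family $\mathcal S$ of feasible subsets, each of size at most $K\le N$. The outcome vectors $X_1,X_2,\ldots\in\mathbb R^N$ are i.i.d. with unknown mean $\mu\in[0,1]^N$. Their coordinates may be arbitrarily dependent. In round $t$ the decision maker selects $S_t\in\mathcal S$, observes $X_{t,i}$ for $i\in S_t$, and earns expected reward $R(S_t,\mu)$. The function $R$ is known. Let
$$R^*=\max_{S\in\mathcal S}R(S,\mu),\qquad \Delta_t=R^*-R(S_t,\mu),\qquad \mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\Delta_t,$$
and let $\Delta$ be the smallest positive value of $R^*-R(S,\mu)$.

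We treat the two usual posteriors. Suppose an item has $n$ observations with sum $s$.

- **Beta model.** Outcomes are Bernoulli, the prior is uniform, and the posterior is $\mathrm{Beta}(1+s,1+n-s)$.
- **Gaussian model.** Each $X_{t,i}-\mu_i$ is $1$-sub-Gaussian, and we use $\mathcal N\big(\frac{s}{n+1},\frac1{n+1}\big)$. This is the posterior for a standard normal prior and unit-variance normal outcomes.

A *posterior sampler* chooses a *level* $U_{t,i}\in(0,1)$ for each item. It lets $\theta_i(t)$ be the point above which the item's posterior has mass $U_{t,i}$, so small levels are optimistic. It then selects $S_t\in\arg\max_S R(S,\theta(t))$, with a fixed rule for ties. The sampler has *exact marginals* if every $U_{t,i}$ is uniform given the past. Standard TS uses independent uniform levels.

**Outline.** Section 3 discusses earlier work, and Section 4 describes the algorithms. Section 5 states the results and the main lemmas. Complete proofs are in the appendices.

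## 3. Related Work and Overview of Contribution.

Upper confidence bound policies have regret $O(\sqrt{KNT\log T})$ and $O(KN\log T/\Delta)$, both for linear rewards [11] and for monotone Lipschitz rewards [16]. For $N\ge2K$, Kveton et al. [11] give lower bounds of order $\sqrt{KNT}$ and $KN\log T/\Delta$. For linear rewards, the factor $\sqrt{\log T}$ can be removed by mirror descent [4], or replaced by logarithms of $K$ using an index policy [19].

Wang and Chen [17] analyzed standard combinatorial TS and showed that a term exponential in $K$ is unavoidable. Zhang and Combes [20] proved exponential lower bounds even for linear rewards. The sharper analysis of Perrault et al. [14], which also considers correlated Gaussian sampling, retains an exponential term.

Polynomial guarantees have been obtained by altering the marginals. For linear rewards, Zhang and Combes [21] use Gaussian samples with enlarged variance. Closest to our work, Huang, Hu and Pan [9] use a common Gaussian seed with variance enlarged by a factor of order $\log t$, and obtain $\tilde O(\sqrt{KNT})$ regret for linear rewards. After [1], common seeds were also used in randomized confidence bounds [15] and in reinforcement learning [18].

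For $K=1$, independent Gaussian TS has worst-case regret of order $\sqrt{NT\log N}$ [2]. Jin et al. [10] remove the logarithm by modifying the sampling distribution. Confidence levels that depend on the observation count go back to Lai [12] and to MOSS [3]. Our coupling produces such levels while keeping each level uniform.

**Our Contributions.** We give a sampler with exact marginals whose regret is within a factor $O(\log^2(2K))$ of the minimax rate. To our knowledge, no such sampler was known to have even polynomial regret on this class. We also know of no earlier bound for the whole class, for any policy, that is free of $\log T$. The same sampler has asymptotic regret $O(KN\log T/\Delta)$, and it attains the Lai–Robbins constant in the classical bandit.

We also determine, up to logarithms, the best regret attainable with $M$ boosting draws and a correlation scheme fixed in advance. The lower bound covers every such scheme.

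Correlated sampling, boosting, and the form of our structural assumption come from [1]. The count-dependent coupling, its analysis, and the lower bound are new.

## 4. Algorithm.

### 4.1. Challenges and key ideas.

This subsection is heuristic and is not used in the proofs.

**A common level wastes the optimistic rounds.** Among the $K$ items of the best set, the unluckiest needs a level of about $1/K$ before its sample reaches its true mean. A common uniform level is this small once in $K$ rounds. In those rounds, however, every other item is lifted as well. Large suboptimal sets that have already been observed many times can then win, and the best set remains unobserved. Boosting compensates by making these rounds frequent.

**Levels should grow like the square root of the count.** At level $u$, an item with $n$ observations falls short of its mean by about $u/\sqrt n$ in expectation. To keep the total shortfall of $K$ items below $\varepsilon$, levels $u\approx\varepsilon\sqrt n/K$ are enough. Only rarely observed items need extreme levels. Multiplying one uniform number by an integer close to $\sqrt n$ creates this pattern, and reducing modulo one keeps each level uniform.

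### 4.2. A TS algorithm with a common level and boosting

The first algorithm is the scheme of [1], with unwidened posteriors and a variable number $M$ of draws.

> **Algorithm 1.** In each round:
>
> (a) *(Sampling)* Draw $M$ independent uniform numbers. Use their minimum as the level of every item.
>
> (b) *(Selection)* Select $S_t\in\arg\max_S R(S,\theta(t))$.
>
> (c) *(Update)* Update the posteriors of the items in $S_t$.

### 4.3. A TS algorithm with shifted levels

A count $n$ has *scale* $j$ if $4^j\le n+1<4^{j+1}$. Let $j_i$ be the scale of the current number of observations of item $i$. An item is selected at most $3\cdot4^j$ times while it has scale $j$.

> **Algorithm 2.** In each round:
>
> (a) *(Sampling)* Draw one uniform number $U$. Give item $i$ the level $2^{j_i}U \bmod 1$.
>
> (b), (c) As in Algorithm 1.

Thus an item of scale $j$ discards the first $j$ binary digits of $U$. Algorithm 2 has exact marginals, and its sampling step uses no knowledge of $K$, $T$, $\mathcal S$ or $R$.

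## 5. Regret Analysis

The following conditions are the semi-bandit counterparts of the two revenue properties used in [1]. Parameter vectors range over $[0,1]^N$ in the Beta model and over $\mathbb R^N$ in the Gaussian model.

**Assumption 1.**

1. *(Lipschitz)* $|R(S,\theta)-R(S,\theta')|\le\sum_{i\in S}|\theta_i-\theta_i'|$ for all $S,\theta,\theta'$.
2. *(Restricted monotonicity)* Some optimal set $S^*$ satisfies $R(S^*,\theta)\ge R^*$ whenever $\theta\ge\mu$ coordinatewise.

Examples include sums and minima of item means over any family $\mathcal S$. In the Beta model they also include $\prod_{i\in S}\theta_i$ and $1-\prod_{i\in S}(1-\theta_i)$.

Below, $C$ and $c$ are positive absolute constants, and $x\lesssim y$ means $x\le Cy$.

**Theorem 1.** *Under Assumption 1, in either model, Algorithm 2 satisfies, for all $T\ge N$,*
$$\mathrm{Reg}(T)\le C\sqrt{KNT}\,\log^2(2K).$$
*With $H=KN\log_2^4(2K)$, it also satisfies $\mathrm{Reg}(T)\le C\frac H\Delta\log^5\!\big(e+\frac{T\Delta^2}{H}\big)$.*

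**Theorem 2.** *Under Assumption 1, in either model, Algorithm 2 satisfies*
$$\limsup_{T\to\infty}\frac{\mathrm{Reg}(T)}{\log T}\le \frac{CKN}{\Delta}.$$
*If $\mathcal S$ consists of the singletons and $R(\{i\},\theta)=\theta_i$, the left side is at most $\sum_{i:\mu_i<R^*}(R^*-\mu_i)/\mathrm{kl}(\mu_i,R^*)$. Here $\mathrm{kl}$ is the Bernoulli divergence in the Beta model, and $\mathrm{kl}(x,y)=(x-y)^2/2$ in the Gaussian model.*

The last constant is optimal for Bernoulli outcomes and for unit-variance normal outcomes, respectively [13].

Call a sampler *oblivious with $M$ draws* if the following two conditions hold.

- Each level $U_{t,i}$ is the minimum of $M$ uniform variables.
- The array of all levels is independent of the outcomes, and its law depends only on $N$, $K$ and $T$.

The dependence across draws, items and rounds is otherwise arbitrary. Standard TS and Algorithm 1 are both oblivious.

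**Theorem 3.** *Consider the Gaussian model with $1\le M\le K$, and let $L=\log(eT)$.*

*(a) Under Assumption 1, Algorithm 1 satisfies $\mathrm{Reg}(T)\le CL^2K\sqrt{NT/M}$ for $T\ge N$.*

*(b) Let $N\ge2K$, $T\ge NK^2$ and $K\ge CL^3$. For every oblivious sampler with $M$ draws, there is an instance satisfying Assumption 1, with independent standard normal outcomes, on which*
$$\mathrm{Reg}(T)\ge cL^{-2}K\sqrt{NT/M}.$$

Taking $M=1$ shows that, up to logarithms, every oblivious sampler with exact marginals loses a factor $\sqrt K$ relative to Algorithm 2.

Monotonicity cannot be dropped for any sampler whose sampling step ignores $R$. To see this, draw $a$ uniformly from $[0,1]^K$ and set $\mu=a$. Allow the empty set, with reward $0$, and one set with reward $1-\|\theta-a\|_1$. Nothing is observed until the latter is selected, so it is selected within $T$ rounds with probability at most $T2^K/K!$.

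### 5.1. Proof Sketch

Let $\Phi$ be the standard normal distribution function, $\bar\Phi=1-\Phi$, and $z_d=\bar\Phi^{-1}(2^{-d})$. In particular $z_1=0$. Let $g_{i,n}(z)$ be the sample of item $i$ at level $\bar\Phi(z)$ after $n$ observations. We write $g_i$ when $n$ is the current count.

The successive observations of any one item are i.i.d. We extend them by independent copies so that $g_{i,n}$ is defined for all $n$. The upper bounds never use independence across items. We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on the history before round $t$.

Let $V_t=\max_SR(S,\theta(t))$. As in [1], we use the decomposition
$$\Delta_t=(R^*-V_t)+(V_t-R(S_t,\mu)).\tag{1}$$

**Shortfall of the posterior quantiles.** Fix an item and omit its index. For $j\ge0$ and $d\ge1$, let
$$W_{j,d}=\max_{n\text{ of scale }j}\,(\mu-g_n(z_d))_+ .$$

**Lemma 1 (Posterior quantiles).** *In both models:*

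1. *If $n$ has scale $j$, then $g_n$ is increasing and $2^{1-j}$-Lipschitz. Also $\mathbb E|g_n(0)-\mu|^4\lesssim(n+1)^{-2}$.*
2. $\mathbb EW_{j,d}\lesssim2^{-j-d}\,(d+2^{-j}d^{5/2})$.
3. $\mathbb P(W_{j,d}>2^{1-j-d})\lesssim2^{-d/3}$.
4. *For each $x>0$ there are $C_x,c_x>0$ with $\mathbb P(W_{j,d}>x)\le C_x2^{-d}\exp(-c_x2^j\sqrt d)$.*

If the first $m$ digits of $U$ vanish, an item of scale $j<m$ has level at most $2^{j-m}$. Accordingly, for an integer $m\ge0$ put $d(j)=\max(m-j,1)$ and
$$Y_{m,t}=\sum_{i\in S^*}\big(\mu_i-g_i(z_{d(j_i)})\big)_+,\qquad Y_m=\sup_tY_{m,t}.$$
The variable $Y_{m,t}$ is determined by the history before round $t$.

**Lemma 2 (Shortfall of the optimal set).** *If $\ell=\log_2(\varepsilon2^m)\ge1$, then $\mathbb P(Y_m>\varepsilon)\lesssim K\ell^{5/2}2^{-\ell}$.*

**Charging pessimism to observations.** The main step is to bound the number of rounds in which $V_t$ is well below $R^*$. Waiting for $m$ zero digits would be too costly. Instead we set the digits to zero one at a time, starting from digit $m-1$. Digit $k$ affects only items of scale at most $k$. Any gain from changing it therefore forces the optimizer to select such items, and this can happen only a limited number of times.

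**Lemma 3 (Pessimistic rounds).** *Let $b\ge1$, $\varepsilon2^m\ge2Kb$ and $\ell=\log_2(\varepsilon2^m)$. Let $\chi_t\in\{0,1\}$ be determined by the history before round $t$, with $\chi_t=0$ whenever $Y_{m,t}>\varepsilon$. Then Algorithm 2 satisfies*
$$\mathbb E\sum_{t\le T}\chi_t\mathbf 1\{V_t<R^*-3\varepsilon\}\le Ce^{-b^2/2}\,\mathbb E\sum_{t\le T}\chi_t+\frac{CN2^\ell\,\ell(\sqrt\ell+b)}{\varepsilon^2}\,\mathbb P(\exists t:\chi_t=1).$$
*The last term may be omitted when $m=0$.*

**Concentration on the selected sets.** The second term of (1) is controlled by the next lemma.

**Lemma 4 (Overestimation).** *For every $\varepsilon>0$, Algorithm 2 satisfies*
$$\mathbb E\sum_{t\le T}(V_t-R(S_t,\mu)-\varepsilon)_+\lesssim\frac{KN}{\varepsilon}\log\Big(e+\frac{T\varepsilon^2}{KN}\Big).$$

To prove Theorem 1, we assign each round to the smallest admissible $m$ with $Y_{m,t}\le\varepsilon$. The factor $2^\ell$ in Lemma 3 then cancels the factor $2^{-\ell}$ in Lemma 2.

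## 6. Conclusion.

On monotone problems, the exponential regret of combinatorial TS is caused by the independence of its samples. The posteriors can be left as they are. A correlation fixed in advance brings the regret down to about $K\sqrt{NT}$ and no further, while a correlation that follows the counts reaches the minimax rate up to a factor $\log^2(2K)$.

We do not know whether that factor is necessary for samplers with exact marginals. Our results concern semi-bandit feedback and do not improve the MNL bound of [1]. Extending the coupling to choice feedback and to probabilistically triggered items remains open.

## Appendix A. Bounds on the posterior quantiles

### Proof of Lemma 1.

**Part 1.** In the Gaussian model, $g_n(z)=s/(n+1)+z/\sqrt{n+1}$.

In the Beta model, $g_0=\Phi$. For $n\ge1$, the negative log-density has second derivative $s/x^2+(n-s)/(1-x)^2\ge n$. By Caffarelli's contraction theorem [5], the increasing map that carries a standard normal to an $n$-strongly log-concave law is $n^{-1/2}$-Lipschitz. This proves the Lipschitz claim.

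It follows that, in both models, $g_n(0)$ is within $C/\sqrt{n+1}$ of the posterior mean. The moment bound now follows from the fourth moment bound for sums of i.i.d. sub-Gaussian variables.

**A crossing estimate.** Let $0<v\le1/2$, $z=\bar\Phi^{-1}(v)$ and $x\ge0$. Let $s_n$ be the sum of the first $n$ observations. Define an event $E(v,x)$ as follows.

- In the Gaussian model, $g_n(z)<\mu-x$ for some $n$ of scale $j$.
- In the Beta model, $x<\mu$ and $p_n(\mu-x)<v$ for some $n$ of scale $j$. Here $p_n(y)$ is the $\mathrm{Bin}(n,y)$ distribution function evaluated at $s_n$.

We claim that
$$\mathbb P(E(v,x))\lesssim v\log^{3/2}(1/v)\,\exp\big(-c\,2^jx\sqrt{\log(1/v)}\big).\tag{2}$$
We use the usual peeling argument (see [6]). Take an interval $[a,a']$ with $a\ge1$, and put $r=(z+x\sqrt a)^2/2$.

In the Gaussian model, let $D_n=(n+1)\mu-s_n$. A crossing with $n+1\in[a,a']$ implies $D_n>\sqrt{2ra}$. The process $\exp(\gamma D_n-\gamma^2(n+1)/2)$ is a supermartingale with initial value at most $e^{1/2}$. Ville's inequality with $\gamma=\sqrt{2ra}/a'$ bounds the crossing probability by $e^{1/2-ra/a'}$.

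In the Beta model, a crossing requires $s_n<n$, so we may assume $n\ge1$ and $0<\mu<1$. Zubkov and Serov [22] prove that, for $0\le s<n$ and $0<y<1$,
$$\mathbb P(\mathrm{Bin}(n,y)\le s)\ge\Phi\Big(\mathrm{sgn}(s/n-y)\sqrt{2n\,\mathrm{kl}(s/n,y)}\Big).$$
Hence a crossing implies $s_n/n<\mu-x$ and $2n\,\mathrm{kl}(s_n/n,\mu-x)>z^2$.

For $y>q$, the bound $\mathrm{kl}(q,y)\le(y-q)^2/(y(1-y))$ gives $\partial_y\sqrt{2\,\mathrm{kl}(q,y)}\ge1$. A crossing with $n\in[a,a']$ therefore implies $n\,\mathrm{kl}(s_n/n,\mu)\ge r$. Thus $s_n/n\le q$, where $q\le\mu$ solves $\mathrm{kl}(q,\mu)=r/a'$; if there is no solution, there is no crossing. Ville's inequality for the likelihood ratio of $q$ to $\mu$ bounds the probability by $e^{-ra/a'}$.

In either model, scale $j$ is covered by $O(1+z^2)$ intervals with $a\ge4^j/2$ and $a'/a\le1+1/(1+z^2)$. On each of them,
$$ra/a'\ge z^2/2-1/2+zx\sqrt a/2+x^2a/4\ge z^2/2+c(1+z)2^jx-C.$$
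Since $e^{-z^2/2}\lesssim(1+z)v$, and $1+z$ is of order $\sqrt{\log(1/v)}$, this proves (2).

**Parts 2–4 in the Gaussian model.** Here $\{W_{j,d}>x\}=E(2^{-d},x)$. Integrating (2) over $x$ gives part 2. Taking $x=0$ gives part 3, and fixing $x>0$ gives part 4.

**Parts 2 and 4 in the Beta model.** Put $u=2^{-d}$, and let $G_n(y)$ be the posterior mass above $y$. We may assume $x<\mu$.

A posterior sample has the law of a product $\theta'\xi$ of independent variables $\theta'\sim\mathrm{Beta}(s_n+1,n-s_n)$ and $\xi\sim\mathrm{Beta}(n+1,1)$, where $\theta'=1$ if $s_n=n$. The upper tail of $\theta'$ is $p_n$, and $\theta'\xi\ge\theta'-(1-\xi)$. Therefore
$$G_n(\mu-x)\ge p_n(\mu-x/2)\big(1-(1-x/2)^{n+1}\big)\ge\tfrac13\,p_n(\mu-x/2)\min(1,4^jx).$$
It follows that $W_{j,d}>x$ implies $E(v,x/2)$ with $v=3u/\min(1,4^jx)$, provided $v\le1/2$.

Let $d\ge3$. By (2), the integral of $\mathbb P(W_{j,d}>x)$ over $x\ge4^{-j}$ is $O(du2^{-j})$. For $x<4^{-j}$, the probability is at most $\min\{1,Cd^{3/2}u/(4^jx)\}$, whose integral is $O(d^{5/2}u4^{-j})$. This proves part 2 for $d\ge3$. The cases $d=1,2$ follow from part 1, which gives
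$$W_{j,d}\le W_{j,d'}+2^{1-j}z_{d'}\qquad(d\le d').\tag{3}$$

For part 4, fix $x\le1$ and use $v=3u/x$ in (2). This proves the claim for all $d\ge d_x$, for some threshold $d_x$. For smaller $d$, apply (3) with $d'=\max(d_x,d_{x/2})$. Its last term is below $x/2$ for all but finitely many $j$, and those $j$ are absorbed in $C_x$.

**Part 3 in the Beta model.** If $s_n=n$, then $g_n(z_d)=(1-u)^{1/(n+1)}\ge1-2u/(n+1)$. The shortfall is then at most $2^{1-j-d}$.

Otherwise let $f=n-s_n\ge1$ and $B\sim\mathrm{Bin}(n,1-\mu)$. With $f$ held fixed, $p_n(\mu)=\mathbb P(B\ge f)$ and
$$G_n(\mu)=\mathbb P\big(\mathrm{Bin}(n+1,1-\mu)\ge f+1\big)=(n+1)(1-\mu)\,\mathbb E\Big[\frac{\mathbf 1\{B\ge f\}}{B+1}\Big].$$
Since $\mathbb E[(B+1)\mathbf 1\{B\ge f\}]\le2n(1-\mu)$, the Cauchy–Schwarz inequality gives $p_n(\mu)^2\le2G_n(\mu)$. A positive shortfall means $G_n(\mu)<u$, so it implies $E(\sqrt{2u},0)$. For $d\ge3$, (2) bounds the probability by $Cd^{3/2}2^{-d/2}\lesssim2^{-d/3}$. For $d\le2$ the claim is trivial. $\square$

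### Proof of Lemma 2.

Restoring the item index, we have $Y_m\le\sum_{i\in S^*}\sup_jW^{i}_{j,d(j)}$.

First consider the scales with $m-j>3\ell$. By Lemma 1(3) and a union bound, outside an event of probability $CK2^{-\ell}$, all the corresponding variables are at most $2^{1-m}$.

For each item, Lemma 1(2) bounds the sum of the expectations over the remaining scales by
$$C2^{-m}\sum_{j:\,1\le m-j\le3\ell}\big(\ell+2^{-j}\ell^{5/2}\big)+C\sum_{j\ge m}2^{-j}\lesssim2^{-m}\ell^{5/2}.$$
Outside the exceptional event, $Y_m$ is therefore bounded by a variable of mean at most $CK2^{-m}\ell^{5/2}$. Markov's inequality completes the proof. $\square$

## Appendix B. Bounds on pessimism and overestimation

Write $U=\sum_{k\ge0}\omega_k2^{-k-1}$, where the digits $\omega_k$ are independent fair bits. Put
$$U_j=2^jU\bmod1,\qquad Z_j=\bar\Phi^{-1}(U_j).$$
Each $Z_j$ is standard normal, and Algorithm 2 uses $\theta_i=g_i(Z_{j_i})$. The event
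$$\Omega(m,b)=\{|Z_j|\le b\,2^{(j-m)/2}\text{ for all }j\ge m\}$$
depends only on $\omega_m,\omega_{m+1},\ldots$. For $b\ge1$, a union bound and Lemma 1(1) give
$$\mathbb P(\Omega(m,b)^c)\lesssim e^{-b^2/2},\qquad |\theta_i-g_i(0)|\le2b\,2^{-(j_i+m)/2}\ \text{ on }\Omega(m,b)\text{ if }j_i\ge m.\tag{4}$$

### Proof of Lemma 3.

Fix a history with $\chi_t=1$. Regard the sample $\theta$, the selected set $S$ and its sampled value $V$ as functions of $\omega$. For $0\le k\le m$, let $\omega^k$ be $\omega$ with digits $k,\ldots,m-1$ replaced by zero. Thus $\omega^m=\omega$. In the first two steps, assume $\omega\in\Omega(m,b)$.

**The sample at $\omega^0$ is nearly optimistic.** Under $\omega^0$, an item of scale $j<m$ has level at most $2^{j-m}$. Using (4) for the other items,
$$\sum_{i\in S^*}(\mu_i-\theta_i(\omega^0))_+\le Y_{m,t}+2Kb2^{-m}\le2\varepsilon.$$
Apply restricted monotonicity to the coordinatewise maximum of $\theta(\omega^0)$ and $\mu$, and then apply the Lipschitz bound. This gives
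$$V(\omega^0)\ge R^*-2\varepsilon.\tag{5}$$

**The effect of one digit.** Let $k<m$. The sequences $\omega^k$ and $\omega^{k+1}$ differ only if $\omega_k=1$, and then only the scales $j\le k$ are affected. For such a scale, put $\delta=2^{j-k-1}$ and $v=2^{k+1-m}U_m$. Its levels under the two sequences are
$$u=A+\delta v,\qquad u'=u+\delta,\qquad\text{where }0\le A\le1-2\delta.$$
Hence $u'/u\le2/v$ and $(1-u)/(1-u')\le2/(1-v)$. Since $|Z_m|\le b$, we also have $v(1-v)\ge2^{k-m}\bar\Phi(b)$.

The function $\log(\Phi(z)/\bar\Phi(z))$ has derivative at least $|z|$. It therefore increases by at least $x^2/4$ over any interval of length $x$. Consequently,
$$\bar\Phi^{-1}(u)-\bar\Phi^{-1}(u')\le2\sqrt{\log\frac4{v(1-v)}}\lesssim\sqrt{m-k}+b.$$
Let $\beta_k=C(\sqrt{m-k}+b)$. Since $V(\omega^{k+1})\ge R(S(\omega^k),\theta(\omega^{k+1}))$, the Lipschitz bounds for $R$ and $g_i$ give
$$V(\omega^k)-V(\omega^{k+1})\le\sum_{i\in S(\omega^k):\,j_i\le k}\beta_k2^{-j_i}.\tag{6}$$

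**Change of measure.** For every digit sequence, define
$$\Psi_{k,t}(\omega)=\sum_{i\in S(\omega):\,j_i\le k}\min\{1,\beta_k2^{-j_i}/\varepsilon\}.$$
Suppose $\omega\in\Omega(m,b)$ and $V(\omega)<R^*-3\varepsilon$. By (5), the left sides of (6) sum to more than $\varepsilon$. Hence $\sum_{k<m}\Psi_{k,t}(\omega^k)\ge1$.

The law of $\omega^k$ is the law of $\omega$ conditioned on an event of probability $2^{k-m}$. Since $\Psi_{k,t}\ge0$, we obtain
$$\mathbb P_t(V_t<R^*-3\varepsilon)\le Ce^{-b^2/2}+\sum_{k<m}2^{m-k}\,\mathbb E_t\Psi_{k,t}(\omega).\tag{7}$$
The right side now involves the set that is actually selected.

**Summing over rounds.** On every sample path,
$$\sum_t\Psi_{k,t}\le N\sum_{j\le k}3\cdot4^j\min\{1,\beta_k2^{-j}/\varepsilon\}\lesssim\frac{N2^k}{\varepsilon}\min\{\varepsilon2^k,\beta_k\}.$$
Multiply (7) by $\chi_t$, sum over $t$, and take expectations. The last term contributes at most
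$$\frac{CN2^m}{\varepsilon}\,\mathbb P(\exists t:\chi_t=1)\sum_{d=1}^m\min\{2^{\ell-d},\sqrt d+b\}.$$
The sum is $O(\ell(\sqrt\ell+b))$, and it is empty if $m=0$. Substituting $2^m=2^\ell/\varepsilon$ proves the lemma. $\square$

### Proof of Lemma 4.

Let $\eta=\varepsilon/K$ and $b^2=4\log(e+\eta^2KT/N)$. Let $\zeta_{t,j}$ be the value of $(|Z_j|-b)_+$ in round $t$. By the Lipschitz bounds, $(V_t-R(S_t,\mu)-\varepsilon)_+$ is at most
$$\sum_{i\in S_t}\Big[(|g_i(0)-\mu_i|-\eta/2)_++(2^{1-j_i}b-\eta/2)_++2^{1-j_i}\zeta_{t,j_i}\Big].$$
Each pair of an item and a count occurs at most once. By Lemma 1(1),
$$\mathbb E\sum_t\sum_{i\in S_t}(|g_i(0)-\mu_i|-\eta/2)_+\lesssim N\sum_{\nu\ge1}\min\{\nu^{-1/2},\nu^{-2}\eta^{-3}\}\lesssim N/\eta.\tag{8}$$
The second terms sum to at most $N\sum_j3\cdot4^j(2^{1-j}b-\eta/2)_+\lesssim Nb^2/\eta$.

For the third terms, let $N_{t,j}$ be the number of items of scale $j$ in $S_t$. We have $N_{t,j}\le K$, $\sum_tN_{t,j}\le3N4^j$ and $\mathbb E\zeta_{t,j}^4\lesssim e^{-b^2/2}$. Hölder's inequality gives
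$$\mathbb E\sum_{t\le T}N_{t,j}\zeta_{t,j}\lesssim e^{-b^2/8}\min\{(N4^j)^{3/4}(KT)^{1/4},\,KT\}.$$
Multiplying by $2^{1-j}$ and summing over $j$ gives $O(e^{-b^2/8}\sqrt{KNT})=O(N/\eta)$. $\square$

## Appendix C. Proof of Theorem 1

Let $\lambda=\log_2(2K)$, so that $H=KN\lambda^4$. Fix $\varepsilon>0$, and put $y=e+T\varepsilon^2/H$ and $b=\sqrt{2\log y}$. We first show that
$$\sum_{t\le T}\mathbb P(V_t<R^*-3\varepsilon)\lesssim\frac H{\varepsilon^2}\log^5y.\tag{9}$$

Let $m_1\ge0$ be the least integer with $\varepsilon2^{m_1}\ge2K\lambda^{5/2}b$, and let $m_2=m_1+\lceil\log_2y\rceil$. For $m_1\le m\le m_2$, the number $\ell=\log_2(\varepsilon2^m)$ satisfies
$$1\le\ell\lesssim\Lambda:=\lambda\log y.$$
If $m_1>0$, this follows from the minimality of $m_1$. If $m_1=0$, it follows from $\varepsilon^2\le yH/T\le yK\lambda^4$.

Assign round $t$ to the least $m\in[m_1,m_2]$ with $Y_{m,t}\le\varepsilon$, if there is one. For each $m$, apply Lemma 3 to the rounds assigned to it. The contributions to (9) are as follows.

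- The first terms in Lemma 3 total at most $CT/y\le CH/\varepsilon^2$.
- For $m=m_1$, the second term is absent if $m_1=0$. Otherwise $2^\ell\le4K\lambda^{5/2}b$, and the term is $O(H\varepsilon^{-2}\log^2y)$.
- A round is assigned to $m>m_1$ only if $Y_{m-1}>\varepsilon$. By Lemma 2, each of these $O(\log y)$ values of $m$ contributes at most
$$C\,\frac{N2^\ell\Lambda^{3/2}}{\varepsilon^2}\cdot K\Lambda^{5/2}2^{-\ell}=C\,\frac H{\varepsilon^2}\log^4y.$$
- The expected number of unassigned rounds is at most $T\,\mathbb P(Y_{m_2}>\varepsilon)$. By Lemma 2, this is $O((T/y)\log^{5/2}y)$.

This proves (9). Integrate (9) over all thresholds larger than $\varepsilon$, and combine the result with (1) and Lemma 4. We obtain
$$\mathbb E\sum_{t\le T}(\Delta_t-4\varepsilon)_+\lesssim\frac H\varepsilon\log^5\Big(e+\frac{T\varepsilon^2}H\Big).$$
The choice $\varepsilon=\sqrt{H/T}$ gives $\mathrm{Reg}(T)\lesssim\sqrt{HT}$. The choice $\varepsilon=\Delta/8$ gives the second bound, because then $\Delta_t\le2(\Delta_t-4\varepsilon)_+$. $\square$

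## Appendix D. Proof of Theorem 2

Here $C'$, $c'$ and the $O(1)$ terms may depend on the instance and on $\varepsilon$, but not on $T$. We first prove that, for every $\varepsilon>0$,
$$\sum_{t=1}^\infty\mathbb P(V_t<R^*-4\varepsilon)<\infty.\tag{10}$$
Fix $b\ge1$ so that the bounds $Ce^{-b^2/2}$ in Lemma 3 and in (4) are at most $1/8$. Call round $t$ *unsettled* if $\mathbb P_t(V_t<R^*-3\varepsilon)\ge1/4$, and *settled* otherwise.

**Unsettled rounds.** We have $2^{-d(j)}\le2^{j-m}$ and $2^j\sqrt{d(j)}\ge\max(2^j,\sqrt m)$. Lemma 1(4) with $x=\varepsilon/K$, summed over items and scales, gives
$$\mathbb P(Y_m>\varepsilon)\le C'2^{-m}e^{-c'\sqrt m}.$$
Assign each unsettled round to the least $m$ with $\varepsilon2^m\ge2Kb$ and $Y_{m,t}\le\varepsilon$. Such an $m$ exists almost surely.

Apply Lemma 3 to the rounds assigned to $m$. Its left side is at least $\frac14\mathbb E\sum_t\chi_t$, so the first term on the right can be absorbed. The expected number of these rounds is thus at most $C'(m+1)^{3/2}e^{-c'\sqrt m}$, uniformly in $T$. This is summable in $m$.

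**Settled rounds.** In a settled round, the event $\mathcal G=\{V_t\ge R^*-3\varepsilon\}\cap\Omega(0,b)$ has conditional probability at least $1/2$. Take $\omega\in\mathcal G$, let $S=S(\omega)$, and let $\kappa$ be the least scale in $S$. By (4),
$$R(S,g(0))\ge R^*-3\varepsilon-2Kb2^{-\kappa/2},$$
where $g(0)=(g_i(0))_i$.

For any other draw that lies in $\Omega(\kappa,2^{\kappa/2})$, the sampled reward of $S$ is at least $R(S,g(0))-2K2^{-\kappa/2}$. This is at least $R^*-4\varepsilon$ once $\kappa$ is large. Absorbing small $\kappa$ in $C'$, we get
$$\mathbb P_t(V_t<R^*-4\varepsilon)\le C'\sum_{i\in S(\omega)}\exp(-2^{j_i-1}).$$
If $S(\omega)$ is empty, its reward is constant and both sides vanish.

Average over $\omega\in\mathcal G$ and sum over the settled rounds. The total is at most $2C'N\sum_j3\cdot4^j\exp(-2^{j-1})<\infty$. This proves (10).

**The regret.** If $V_t\ge R^*-\Delta/4$, then $\Delta_t\le2(V_t-R(S_t,\mu)-\Delta/4)_+$. The first claim follows from (10) and Lemma 4.

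In the classical bandit, fix a suboptimal item $i$ and a small $\varepsilon$. Let $\gamma=\mathrm{kl}(\mu_i+\varepsilon,R^*-4\varepsilon)$. The expected number of selections of $i$ with $\theta_i<R^*-4\varepsilon$ is $O(1)$, by (10). The expected number made while its empirical mean exceeds $\mu_i+\varepsilon$ is $O(1)$, by the Chernoff bound.

When the empirical mean of $n$ observations is at most $\mu_i+\varepsilon$, the posterior mass above $R^*-4\varepsilon$ is at most $e^{-(n+1)\gamma}$. In the Beta model this is the Chernoff bound for $G_n(y)=\mathbb P(\mathrm{Bin}(n+1,y)\le s_n)$. Since the marginals are exact, the remaining selections with $n\ge\gamma^{-1}\log T$ number at most one in expectation.

Thus $i$ is selected at most $\gamma^{-1}\log T+O(1)$ times in expectation. Letting $\varepsilon\downarrow0$ completes the proof. $\square$

## Appendix E. Proof of Theorem 3

### E.1. The upper bound

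Algorithm 1 uses $\theta_i=g_i(Z_t)$, where $Z_t$ is now the maximum of $M$ independent standard normals. Let $V_t(z)$ and $S_t(z)$ be the sampled value and the selected set when $Z_t=z$. Put $w_t(S)=\sum_{i\in S}(n_i+1)^{-1/2}$, where $n_i$ is the current count. Over any $\tau$ rounds, the Cauchy–Schwarz inequality gives
$$\sum w_t(S_t)\le2\sqrt{KN\tau}.\tag{11}$$
Also $\mathbb E\max_{t\le T}Z_t^2\lesssim L$. By (11), and by (8) with $\eta=\sqrt{N/(KT)}$, the second term of (1) contributes $O(\sqrt{KNTL})$.

For the first term, let $d_0\ge1$ be the least integer with $2^{d_0}\ge KL^{5/2}$. Assign round $t$ to the least $d\ge d_0$ such that $g_i(z_d)\ge\mu_i$ for all $i\in S^*$. For $d\ge d_0$,
$$\pi_d:=\mathbb P(Z_t\ge z_d)\ge M2^{-d-1}.$$
In a round assigned to $d$, Assumption 1 gives, for all $z'\ge z_d$ and all $z$,
$$R^*\le V_t(z')\le V_t(z)+|z'-z|\,w_t(S_t(z')).$$
Average $z$ over the law of $Z_t$, and $z'$ over that law conditioned on being at least $z_d$. This yields
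$$\mathbb E_t(R^*-V_t)\le\pi_d^{-1}\,\mathbb E_t\big[(|Z_t|+\mathbb E|Z_1|)\,w_t(S_t)\,\mathbf 1\{Z_t\ge z_d\}\big].$$
Sum over the rounds assigned to $d$, using (11) with $\tau=\#\{t\le T:Z_t\ge z_d\}$. For $d=d_0$, the Cauchy–Schwarz inequality bounds the expected total by $C\sqrt{KNTL/\pi_d}$.

A round is assigned to $d>d_0$ only if some $i\in S^*$ has $g_{i,n}(z_{d-1})<\mu_i$ for some $n\le T$. By (2), this has probability $O(Ld^{3/2}2^{-d})$ for each $i$. Conditionally on the whole sequence $(Z_t)$, the observations of item $i$ are still i.i.d. with the same law. They are therefore independent of that sequence, and a union bound over $i$ applies. The first term of (1) thus contributes at most
$$C\sqrt{\frac{KNTL}{M}}\Big(2^{d_0/2}+KL\sum_{d>d_0}d^{3/2}2^{-d/2}\Big)\lesssim L^{7/4}K\sqrt{NT/M}.\qquad\square$$

### E.2. The lower bound

Write the hypothesis as $K\ge C_0L^3$. We choose a large absolute constant $A$, then a small one $a$, and then a large $C_0$. Define
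$$\delta=L^{-1/2},\qquad y=\bar\Phi^{-1}\Big(\frac{AL^2}K\Big),\qquad\varepsilon=\frac{aK}{L^2}\sqrt{\frac N{MT}},\qquad\Gamma=\frac{\varepsilon y}\delta.$$
For large $C_0$, the horizon $T$ is large and $10\le y\le\sqrt L$. Hence $\bar\Phi(y\pm5\delta)$ is within an absolute constant factor of $\bar\Phi(y)$.

**The instance.** All outcomes are independent standard normals, so $\mu=0$. Choose disjoint $K$-sets $S^*,D_1,\ldots,D_B$ uniformly at random, where $B=\lfloor N/K\rfloor-1\ge N/(3K)$. We call the $D_h$ *decoys*. The feasible sets and their rewards are
$$R(\emptyset,\theta)=0,\qquad R(S^*,\theta)=\varepsilon+\min\Big\{0,\min_{i\in S^*}\theta_i\Big\},\qquad R(D_h,\theta)=\sum_{i\in D_h}\theta_i-\Gamma.$$
Assumption 1 holds, and every set other than $S^*$ has gap at least $\varepsilon$.

Let $Z_{t,i}=\bar\Phi^{-1}(U_{t,i})$ and $\bar Z_t=N^{-1}\sum_iZ_{t,i}$. Generate the observations of each item in advance. An item with $n$ observations has
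$$\theta_i(t)=\frac{Z_{t,i}+\xi_{i,n}}{\sqrt{n+1}},\qquad\xi_{i,n}\sim\mathcal N\Big(0,\frac n{n+1}\Big).$$
The sequences $(\xi_{i,n})_n$ for different items, the array $Z$, and the random sets are mutually independent. Let $n_1=\lceil L\rceil$.

**Four events.** We claim that the following hold together with probability at least $1/2$.

1. $|Z_{t,i}|\le3\sqrt L$ for all $t\le T$ and all $i$.
2. $\big|K^{-1}\sum_{i\in D_h}(Z_{t,i}+\xi_{i,n})-\bar Z_t\big|\le\delta$ for all $h$ and all $t,n\le T$.
3. For each $t\le T$ with $\bar Z_t<y$, some $i\in S^*$ has $Z_{t,i}+\xi_{i,n_1}<-\delta$.
4. The number $\tau$ of rounds $t\le T$ with $\bar Z_t\ge y-4\delta$ is at most $CATML^{5/2}/(Ky)$.

Event 1 fails with probability at most $2TNMe^{-9L/2}$. For events 2 and 3, condition on an array $Z$ that satisfies event 1. We use Hoeffding's comparison [8, Theorem 4]: a convex function of a sample sum has no larger expectation without replacement than with replacement.

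For each triple $(h,t,n)$, the inequality in event 2 fails with probability at most $2e^{-K/(72L^2)}+2e^{-K/(8L)}$. This is below $T^{-5}$ for large $C_0$.

If $\bar Z_t<y$, the fraction of items with $Z_{t,i}<y+\delta$ is at least $\delta/(y+\delta+3\sqrt L)\ge1/(5L)$. Independently for each item, $\xi_{i,n_1}<-y-2\delta$ with probability
$$q\ge\bar\Phi(y+4\delta)\ge cAL^2/K.$$
By the same comparison, event 3 fails at time $t$ with probability at most $(1-q/(5L))^K\le e^{-cAL/5}$. This is below $T^{-3}$ for large $A$. Thus events 1–3 fail with total probability at most $1/4$.

Each $Z_{t,i}$ is a maximum of $M$ standard normals. For a standard normal $Z$, Markov's inequality and convexity therefore give
$$\mathbb P(\bar Z_t\ge y-4\delta)\le\frac{\mathbb E(\bar Z_t-y+5\delta)_+}{\delta}\le\frac{M\,\mathbb E(Z-y+5\delta)_+}\delta\lesssim\frac{M\bar\Phi(y)}{\delta y}.$$
By Markov's inequality again, event 4 fails with probability at most $1/4$. This proves the claim. Assume from now on that all four events hold.

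**Some decoy is never exhausted.** For a decoy with $n$ observations, write $\nu=n+1$. Put
$$\nu_-=\big(K(y-3\delta)/\Gamma\big)^2,\qquad\nu_+=\big(K(y-2\delta)/\Gamma\big)^2.$$
Then $\nu_-\ge1$, and
$$\nu_+-\nu_-\ge\frac{K^2\delta y}{\Gamma^2}=\frac{MTL^{5/2}}{a^2Ny}\ge2.$$
A decoy is selected only if its sampled reward is nonnegative. When $\nu\ge\nu_-$, event 2 shows that this requires $\bar Z_t\ge y-4\delta$. The number of such rounds needed to move every decoy beyond $\nu_+$ is at least
$$\frac{B(\nu_+-\nu_-)}2\ge\frac{MTL^{5/2}}{6a^2Ky}.$$
For small $a$ this exceeds $\tau$. Hence in every round $t\le T$, some decoy has $\nu\le\nu_+$.

**The optimal set is abandoned.** Suppose $S^*$ has been selected exactly $n_1$ times before round $t$.

If $\bar Z_t\ge y$, a decoy with $\nu\le\nu_+$ has sampled reward at least
$$\frac{K(y-\delta)}{\sqrt{\nu_+}}-\Gamma=\frac{\Gamma\delta}{y-2\delta}>\varepsilon.$$
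The sampled reward of $S^*$ never exceeds $\varepsilon$, so $S^*$ is not selected.

If $\bar Z_t<y$, event 3 bounds the sampled reward of $S^*$ by $\varepsilon-\delta/\sqrt{n_1+1}$. This is negative, because $T\ge NK^2$ gives $\varepsilon\le a/L^2$. So $S^*$ loses to the empty set.

Thus, with probability at least $1/2$, the set $S^*$ is selected at most $n_1$ times. The regret averaged over the random sets is at least $\varepsilon(T-n_1)/2\ge\varepsilon T/4$. Some fixed choice of the sets has at least this regret. $\square$
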